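\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\hG{\hat{G}}
\def\dB{d_{\cF^1_B}}

\title{An Elementary Error Analysis of the\\ Wasserstein Generative Conditional Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

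\begin{document}
\maketitle

\begin{abstract}
A conditional distribution can be learned by training a generator to match the joint distribution of a predictor in $\Rbb^d$ and a response in $\Rbb^q$. The main theorem of Liu, Zhou, Jiao and Huang (2021) states the error bound $C(d+q)^{1/2}n^{-1/(d+q)}\log n$ for a generator defined by a minimax problem over ReLU networks. We show that some solutions of this problem are inconsistent, so the theorem can hold only for a suitably chosen solution. We then prove it for an explicit solution, with the original assumptions, objective, network size prescriptions, rate and prefactor. The shape of the generator is subject to lower bounds on width and depth, and we show that some width condition is necessary. The proof is self-contained. It uses exchangeability and one variance bound, and needs no approximation theorem or empirical process theory.
\end{abstract}

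\noindent\textbf{Keywords:} Conditional distribution; Exchangeability; Generative learning; Interpolation; Non-asymptotic error bounds.

\section{Introduction}

The conditional distribution of a response $Y\in\Rbb^q$ given a predictor $X\in\Rbb^d$ can be represented by a generator $G(\eta,x)$, which turns a noise vector $\eta$ into a draw of $Y$ given $X=x$. \citet{liu2021} estimate such a generator by a conditional Wasserstein generative adversarial network (GAN). Their Theorem 3.1 bounds the expected bounded Lipschitz distance between the generated and the true joint distributions by $C(d+q)^{1/2}n^{-1/(d+q)}\log n$, with no smoothness assumption. In this paper we identify a form in which the theorem is true and give an elementary proof of it.

Existing analyses split the error into approximation and stochastic terms. \citet{liu2021} use the approximation theorem of \citet{shen2020}, a representation theorem of \citet{yang2022}, a Wasserstein bound for empirical measures, the metric entropy of Lipschitz classes, symmetrization and the entropy integral. Their symmetrization step overlooks the dependence of the fitted generator on the sample, and the conclusion is false for an arbitrary minimax solution (Theorem \ref{thm:neg}). Related work controls this dependence by uniform bounds over the generator class. For unconditional GANs, \citet{huang2022} do so with more than $n^2$ noise draws. For conditional GANs, \citet{song2023} assume bounded supports and a H\"older continuous true generator, and obtain a rate exponent of at most $1/\{2(d+q+2)\}$. We know of no earlier valid proof of the stated bound.

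Our solution sorts the observations first by the grid cell containing $X_i$ and then by the noise $\eta_i$. Given a new input, it returns the response of the next observation in this order. This simplifies the analysis in three ways. First, the generator reproduces the training responses up to clipping, so it solves the minimax problem and the discriminator drops out. Second, its distribution is close to a reweighted empirical measure whose weights are controlled by exchangeability. Third, it is a step function of one scalar, so its network can be written down directly.

The ingredients have precedents. The closest is \citet{mucke2019}, who build both consistent and inconsistent interpolating ReLU networks from histograms in regression, using widths linear in $n$. Local empirical estimators of conditional distributions are studied by \citet{benezet2025} and \citet{park2026}, under continuity conditions in $x$. Weights given by spacings are those of the Bayesian bootstrap \citep{rubin1981}. Computing a cell index and then reading a table is a standard network design \citep{shen2020}, as are two-layer block storage \citep{huang2003,yun2019} and summation along the depth \citep{daubechies2022,yang2022}. The sum over nested partitions goes back to \citet{dudley1969}; see also \citet{fournier2015} and \citet{weed2019}. Our contribution is to let the training noise do the resampling, so that one generator both solves the minimax problem and admits a direct analysis.

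Section \ref{sec:method} describes the minimax problem and our solution. Section \ref{sec:error} states the error bounds and the counterexamples, and Section \ref{sec:disc} discusses their scope. The appendices contain the proofs.

\section{Method}\label{sec:method}

Throughout, $d,q\ge1$, $k=d+q$, $n\ge3$ and $R=\log n$. We write $\|\cdot\|$ for the Euclidean norm, $\sigma(u)=\max(u,0)$, and $P=P_{X,Y}$ for the law of $Z=(X,Y)$. The noise $\eta\in\Rbb^m$ is independent of $Z$ and has a known law $P_\eta$. The sample $\cS$ consists of $n$ independent copies $(Z_i,\eta_i)$ of $(Z,\eta)$.

\subsection{The minimax problem}

A ReLU network of width $W$ and depth $L$ has at most $L$ hidden layers, each with at most $W$ units. Let $\cD$ be the class of networks $\Rbb^k\to\Rbb$ of width $W_1$ and depth $L_1$. Let $\cG$ be the class of networks $\Rbb^{m+d}\to\Rbb^q$ of width $W_2$ and depth $L_2$, followed by the coordinatewise clipping $\pi$ onto $[-R,R]^q$. The estimator of \citet{liu2021} is
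\begin{equation}\label{eq:minimax}
\hG\in\argmin_{G\in\cG}\sup_{D\in\cD}\cL_n(G,D),\qquad
\cL_n(G,D)=\frac1n\sum_{i=1}^n\{D(X_i,G(\eta_i,X_i))-D(X_i,Y_i)\},
\end{equation}
where the supremum takes values in $[0,\infty]$. They prescribe $W_1L_1=\lceil\sqrt n\rceil$ and $W_2^2L_2=cqn$ for some $12\le c\le384$. We allow any $W_1,L_1\ge1$ and any generator architecture with
\begin{equation}\label{eq:size}
W_2^2L_2=cqn,\quad c\ge12,\qquad W_2\ge48k,\qquad L_2\ge9 .
\end{equation}

\subsection{An explicit solution}\label{sec:solution}

Let $\xi$ and $\xi_i$ be the first coordinates of $\eta$ and $\eta_i$. Under Assumption \ref{asp2} below, their distribution function is continuous, and we discard the null event of ties. Fix an integer $1\le N\le N_*:=\lceil n^{1/k}/4\rceil$, and put $\alpha_j=-R+2Rj/N$ for $1\le j<N$. Define
\[
J(x)=\sum_{l=1}^dN^{l-1}\sum_{j=1}^{N-1}\one\{x_l>\alpha_j\},\qquad
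T(\eta,x)=\Lambda J(x)+\xi,\qquad \Lambda=3\max_{i\le n}|\xi_i| .
\]
The level sets of $J$ are $N^d$ boxes, which we call cells. Among inputs with $|\xi|\le\Lambda/3$, the score $T$ sorts first by cell and then by $\xi$.

Let $t_1<\dots<t_n$ be the sorted training scores, and let $t_0=-\Lambda$. Put $y_p=\pi(Y_i)$ when $T(\eta_i,X_i)=t_p$, and define
\[
g(t)=\sum_{p=1}^ny_p\one\{t_{p-1}<t\le t_p\}.
\]
Our generator is $g\circ T$ with its jumps replaced by steep ramps.

\begin{lemma}\label{lem:net}
Under \eqref{eq:size}, for every $\varepsilon>0$ there is an explicit $G\in\cG$ with $G(\eta,x)=g(T(\eta,x))$ unless some $x_l$ lies in some $(\alpha_j,\alpha_j+\varepsilon)$ or $T(\eta,x)$ lies in some $(t_p,t_p+\varepsilon)$. If $N=1$, then $G$ does not depend on $x$.
\end{lemma}

Let $\hG_N$ be this network for the largest $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ such that no coordinate of any $X_i$ lies in any $(\alpha_j,\alpha_j+\varepsilon)$, and
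\begin{equation}\label{eq:eps}
\min_{1\le p\le n}(t_p-t_{p-1})\ge2\varepsilon,\qquad \sup_{t\in\Rbb}P_\eta(|\xi-t|<\varepsilon)\le n^{-2}.
\end{equation}
Such an $\varepsilon$ exists because a continuous distribution function is uniformly continuous. The weights of $\hG_N$ are measurable functions of $\cS$ and do not involve $P$. No training input is exceptional in Lemma \ref{lem:net}, so
\begin{equation}\label{eq:interp}
\hG_N(\eta_i,X_i)=\pi(Y_i),\qquad i=1,\dots,n .
\end{equation}

\begin{lemma}\label{lem:sol}
Each $\hG_N$, $1\le N\le N_*$, solves \eqref{eq:minimax}.
\end{lemma}

\section{Non-asymptotic error analysis}\label{sec:error}

Fix $0<B<\infty$, and let $\cF^1_B$ be the class of $1$-Lipschitz functions $f:\Rbb^k\to[-B,B]$. For finite measures $\mu$ and $\mu'$, set
\[
\dB(\mu,\mu')=\sup_{f\in\cF^1_B}\int f\,d(\mu-\mu').
\]
We write $P_{X,G}$ for the law of $(X,G(\eta,X))$ with $G$ held fixed. The two assumptions are those of \citet{liu2021}, with $K$ naming the constant implicit in their tail condition.

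\begin{assumption}\label{asp1}
There are $\delta>0$ and $K<\infty$ such that $\Ebb\|Z\|\one\{\|Z\|>\log t\}\le Kt^{-(\log t)^\delta/k}$ for all $t\ge1$.
\end{assumption}

\begin{assumption}\label{asp2}
The law $P_\eta$ has a Lebesgue density.
\end{assumption}

\subsection{Non-asymptotic error bound}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asp1} and \ref{asp2} and condition \eqref{eq:size} hold. For any $W_1,L_1\ge1$, the generator $\hG=\hG_{N_*}$ solves \eqref{eq:minimax} and satisfies
\[
\Ebb\,\dB(P_{X,\hG},P_{X,Y})\le C(d+q)^{1/2}n^{-1/(d+q)}\log n ,
\]
where $C$ depends only on $B$ and $K$, and in particular not on $(n,d,q)$.
\end{theorem}

The side conditions in \eqref{eq:size} lose no nontrivial triple $(n,d,q)$. If $n\ge54k^2$, then $L_2=9$ and $W_2=\max\{48k,\lceil(4qn/3)^{1/2}\rceil\}$ satisfy \eqref{eq:size} with $12\le c\le384$. If $2\le n<54k^2$, then $n^{1/k}\le15$, and the bound holds for every generator because $\dB\le2B$.

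The same proof removes the logarithm when the support is bounded.

\begin{theorem}\label{thm:bdd}
Let $d+q\ge3$, let $P$ be supported on $[-M,M]^{d+q}$, and take $R=M$ in Section \ref{sec:method}. Under Assumption \ref{asp2} and \eqref{eq:size}, $\hG=\hG_{N_*}$ solves \eqref{eq:minimax} and
\[
\Ebb\,\dB(P_{X,\hG},P_{X,Y})\le C(d+q)^{1/2}n^{-1/(d+q)},
\]
where $C$ depends only on $B$ and $M$.
\end{theorem}

\subsection{Why the solution and the width must be chosen}

Theorem 3.1 of \citet{liu2021} does not say which solution of \eqref{eq:minimax} is meant, and it constrains the generator only through $W_2^2L_2$. It holds neither for all solutions nor for all such architectures. Put $\beta=\min(B,2^{-1/2})$.

\begin{theorem}\label{thm:neg}
Let Assumption \ref{asp2} hold. Both distributions below satisfy Assumption \ref{asp1}.
\begin{itemize}
\item[(a)] Let $X=(U,0,\dots,0)$ and $Y=(U,0,\dots,0)$, with $U$ uniform on $\{0,1\}$. Under \eqref{eq:size}, the solution $\hG_1$ has $\dB(P_{X,\hG_1},P_{X,Y})\ge\beta/2$ almost surely, for every $n\ge3$.
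\item[(b)] Let $X$ be standard normal in $\Rbb^d$ and $Y=\|X\|$. If $W_2<d$, then $\dB(P_{X,G},P_{X,Y})\ge\beta c_d$ for every $G\in\cG$, where $c_d>0$ depends only on $d$.
\end{itemize}
\end{theorem}

The proof of (a) applies to any interpolating generator that ignores $x$, including the one in Lemma C.3 of \citet{liu2021}. It also locates the gap in their argument. In proving their Lemma C.7, they replace $\int f\,dP_{X,\hG}$ by the expectation of $n^{-1}\sum_if(X_i,\hG(\eta_i,X_i))$. For the test function used in (a), the first quantity is at least $\beta/2$ and the second is zero.

\section{Discussion}\label{sec:disc}

The bound of \citet{liu2021} is attained by an explicit solution of their minimax problem, but it does not follow from solving that problem. The objective sees a generator only at $n$ inputs, where the consistent $\hG_{N_*}$ and the inconsistent $\hG_1$ agree. Our results do not say which solution gradient training finds.

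Remark \ref{rem:ext} extends Theorem \ref{thm:main} to depths $3\le L_2\le8$ when $c\ge20$, and to arbitrary discriminator classes, such as Lipschitz-constrained networks, when $c\ge24$. We do not settle the remaining shapes, for example $d\le W_2<48k$. We also make no claim about the conditional and low-dimensional bounds in Corollary 3.3 and Theorem 3.4 of \citet{liu2021}. Closeness of joint distributions does not in general give closeness of conditional distributions \citep{chemseddine2023}.

\begin{thebibliography}{}

\bibitem[B\'en\'ezet et~al., 2025]{benezet2025}
B\'en\'ezet, C., Cheng, Z., and Jaimungal, S. (2025).
Learning conditional distributions on continuous spaces.
{\em J. Mach. Learn. Res.}, 26:1--64.

\bibitem[Chemseddine et~al., 2023]{chemseddine2023}
Chemseddine, J., Hagemann, P., and Wald, C. (2023).
Y-diagonal couplings: Approximating posteriors with conditional Wasserstein distances.
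arXiv:2310.13433.

\bibitem[Daubechies et~al., 2022]{daubechies2022}
Daubechies, I., DeVore, R., Foucart, S., Hanin, B., and Petrova, G. (2022).
Nonlinear approximation and (deep) ReLU networks.
{\em Constr. Approx.}, 55:127--172.

\bibitem[Dudley, 1969]{dudley1969}
Dudley, R.~M. (1969).
The speed of mean Glivenko--Cantelli convergence.
{\em Ann. Math. Statist.}, 40:40--50.

\bibitem[Fournier and Guillin, 2015]{fournier2015}
Fournier, N. and Guillin, A. (2015).
On the rate of convergence in Wasserstein distance of the empirical measure.
{\em Probab. Theory Related Fields}, 162:707--738.

\bibitem[Huang, 2003]{huang2003}
Huang, G.-B. (2003).
Learning capability and storage capacity of two-hidden-layer feedforward networks.
{\em IEEE Trans. Neural Networks}, 14:274--281.

\bibitem[Huang et~al., 2022]{huang2022}
Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y., and Yang, Y. (2022).
An error analysis of generative adversarial networks for learning distributions.
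{\em J. Mach. Learn. Res.}, 23. arXiv:2105.13010.

\bibitem[Liu et~al., 2021]{liu2021}
Liu, S., Zhou, X., Jiao, Y., and Huang, J. (2021).
Wasserstein generative learning of conditional distribution.
arXiv:2112.10039.

\bibitem[M\"ucke and Steinwart, 2019]{mucke2019}
M\"ucke, N. and Steinwart, I. (2019).
Empirical risk minimization in the interpolating regime with application to neural network learning.
arXiv:1905.10686.

\bibitem[Park et~al., 2026]{park2026}
Park, S., Moon, K.-S., and Kim, H. (2026).
Minimax rates for conditional generative learning under Wasserstein loss.
arXiv:2610.35490.

\bibitem[Rubin, 1981]{rubin1981}
Rubin, D.~B. (1981).
The Bayesian bootstrap.
{\em Ann. Statist.}, 9:130--134.

\bibitem[Shen et~al., 2020]{shen2020}
Shen, Z., Yang, H., and Zhang, S. (2020).
Deep network approximation characterized by number of neurons.
{\em Commun. Comput. Phys.}, 28:1768--1811.

\bibitem[Song et~al., 2023]{song2023}
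Song, S., Wang, T., Shen, G., Lin, Y., and Huang, J. (2023).
Wasserstein generative regression.
arXiv:2306.15163 (the version cited here). Published in {\em J. R. Stat. Soc. Ser. B}, 88:330--351, 2026.

\bibitem[Weed and Bach, 2019]{weed2019}
Weed, J. and Bach, F. (2019).
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
{\em Bernoulli}, 25:2620--2648.

\bibitem[Yang et~al., 2022]{yang2022}
Yang, Y., Li, Z., and Wang, Y. (2022).
On the capacity of deep generative networks for approximating distributions.
{\em Neural Networks}, 145:144--154.

\bibitem[Yun et~al., 2019]{yun2019}
Yun, C., Sra, S., and Jadbabaie, A. (2019).
Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity.
In {\em Advances in Neural Information Processing Systems}, volume 32.

\end{thebibliography}

\begin{appendices}

\section{A high level view of the error analysis}\label{app:high}

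Take $N=N_*$ and $\hG=\hG_{N_*}$, and let $(Z,\eta)$ be a test point independent of $\cS$. Among the indices $i$ with $J(X_i)=J(X)$ and $\xi_i\ge\xi$, let $I$ be the one with the smallest $\xi_i$. Put $I=0$ if there is none. With high probability the generated pair is $(X,Y_I)$, which is close to $Z_I$. We therefore define
\[
w_i=\Pbb(I=i\mid\cS),\qquad Q=\sum_{i=1}^nw_i\delta_{Z_i},\qquad \bar Q=\sum_{i=1}^nw_iP_i ,
\]
where $P_i$ is $P$ conditioned on the predictor lying in the cell of $X_i$. That cell has positive mass almost surely.

Let $\cA$ be the $\sigma$-field generated by $(J(X_i),\xi_i)_{i\le n}$. The weights $w_i$ are $\cA$-measurable, and given $\cA$ the $Z_i$ are independent with laws $P_i$. Moreover, the weights in a cell add up to at most the mass of that cell. Hence
\begin{equation}\label{eq:mean}
\Ebb(Q\mid\cA)=\bar Q\le P\qquad\text{as measures}.
\end{equation}
The triangle inequality gives
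\begin{equation}\label{eq:decomp}
\dB(P_{X,\hG},P)\le\underbrace{\dB(P_{X,\hG},Q)}_{\cE_1}+\underbrace{\dB(Q,\bar Q)}_{\cE_2}+\underbrace{\dB(\bar Q,P)}_{\cE_3}.
\end{equation}
Here $\cE_1$ is the cost of moving $X$ within its cell, $\cE_2$ is a centered fluctuation, and $\cE_3$ is due to the missing mass.

\section{Supporting lemmas and proofs}

\subsection{The generator}

We first note that the number of indicators in $J$ satisfies
\begin{equation}\label{eq:cuts}
d(N-1)\le\sqrt n/4 .
\end{equation}
Indeed, if $N\ge2$, then $s=n^{1/k}>4$, $N-1\le s/4$, and $d\le k-1\le2^{k-2}\le s^{k/2-1}$.

\begin{proof}[Proof of Lemma \ref{lem:net}]
For $u\notin(0,\varepsilon)$ and $v\in[-2R,2R]^q$,
\begin{align}
\one\{u>0\}&=\sigma(u/\varepsilon)-\sigma(u/\varepsilon-1),\label{eq:ramp}\\
v\one\{u>0\}&=\sigma(4Ru/\varepsilon-2R+v)-\sigma(4Ru/\varepsilon-2R).\label{eq:gate}
\end{align}
The second identity is read coordinatewise. It uses $q+1$ units, and it holds for all $u$ if $v=0$. Two units carry a scalar through a layer, since $u=\sigma(u)-\sigma(-u)$.

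Write $W=W_2$, $L=L_2$ and $V=W-4k\ge11W/12$. Put $r=\lceil2L/5\rceil$ and $L'=L-2r$. Then $L'\ge(L-8)/5>0$, so $L'\ge1$ and $L\le5L'+8\le13L'$.

\emph{Computing $T$.} Each of the first $L'$ layers carries $x$ and a running sum that starts at $\xi$. It has room for $\lfloor W/2\rfloor-d-1\ge V/2$ indicators \eqref{eq:ramp}. Since
\[
L'V/2\ge\tfrac{11}{24}(L'W^2)^{1/2}\ge\tfrac{11}{24}(12n/13)^{1/2}\ge\sqrt n/4,
\]
these layers compute $t=T(\eta,x)$ by \eqref{eq:cuts}. If $N=1$, their output is $\xi$ for every input.

\emph{Computing $g$.} Put $a=\lfloor W/2\rfloor-q-2\ge V/2$ and $b=\lfloor W/(q+1)\rfloor-2\ge V/(2q)$. Then
\begin{equation}\label{eq:capacity}
rab\ge\frac{2L}{5}\cdot\frac{121\,W^2}{576\,q}\ge\frac{cn}{12}\ge n .
\end{equation}
So the steps of $g$ split into at most $r$ groups, each made of at most $a$ consecutive blocks of at most $b$ consecutive steps. Fix a group. For $t$ in one of its blocks $(t_p,t_{p+b'}]$, set
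\[
s_j(t)=t_{p+j-1}\ \ (1\le j\le b'),\qquad v_1(t)=y_{p+1},\qquad v_j(t)=y_{p+j}-y_{p+j-1}\ \ (2\le j\le b').
\]
Set $s_j(t)=0$ and $v_j(t)=0$ in all other cases. By telescoping, the group contributes
\[
\sum_{j=1}^bv_j(t)\one\{t>s_j(t)\}
\]
to $g(t)$. All the $s_j$ and $v_j$ are linear combinations of the at most $a+1$ indicators $\one\{t>t_p\}$ at the endpoints of the blocks. One layer computes these by \eqref{eq:ramp}, and the next computes the $b$ summands by \eqref{eq:gate}. Both layers also carry $t$ and a running sum in $\Rbb^q$. Their widths are at most $2(a+1)+2(q+1)\le W$ and $(b+2)(q+1)\le W$. Thus $2r$ layers compute $g(t)$, which the final clipping leaves unchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sol}]
The objective is nonnegative because $0\in\cD$. If all $Y_i$ lie in $[-R,R]^q$, then \eqref{eq:interp} gives $\cL_n(\hG_N,D)=0$ for all $D$. Otherwise, for a suitable coordinate $l$ and sign, $D(x,y)=-\lambda\sigma(\pm y_l-R)$ vanishes at all generated points and is negative at some $Z_i$. Letting $\lambda\to\infty$ shows that all $G\in\cG$ have the same objective value $+\infty$. In both cases $\hG_N$ is a minimizer.
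\end{proof}

\subsection{Bounding the error terms}

We use one principle repeatedly. If at most $j$ of $n+1$ exchangeable points can have a symmetrically defined property, then a given point has it with probability at most $j/(n+1)$.

\begin{lemma}\label{lem:exch}
In the setting of Appendix \ref{app:high},
\begin{itemize}
\item[(a)] $\Pbb(I=0)\le n^{-1/k}$;
\item[(b)] $\Ebb(w_i^2\mid Z_i)\le2/n^2$ for $1\le i\le n$;
\item[(c)] $\Pbb\{I\ne0,\ \hG(\eta,X)\ne\pi(Y_I)\}\le2/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $I=0$, the test point has the largest $\xi$ in its cell. At most $N^d$ of the $n+1$ points have this property, and $N^d\le n^{d/k}\le n^{1-1/k}$.

(b) Given $\cS$, two independent test points both select $i$ with probability $w_i^2$. Now condition only on $(Z_i,\eta_i)$. The two test points and the other $n-1$ training points are i.i.d. If both test points select $i$, they are the two points in the cell of $X_i$ whose values of $\xi$ come immediately below $\xi_i$. At most one of the $\binom{n+1}{2}$ pairs has this property, so its probability is at most $2/\{n(n+1)\}$.

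(c) If $I\ne0$ and $|\xi|\le\Lambda/3$, then $g(T(\eta,X))=\pi(Y_I)$. By Lemma \ref{lem:net}, it suffices to bound the probabilities of three events.
\begin{itemize}
\item If $|\xi|>\Lambda/3$, the test point has the largest $|\xi|$. This has probability at most $1/n$.
\item If the $l$th coordinate of $X$ lies in $(\alpha_j,\alpha_j+\varepsilon)$, then by the choice of $\varepsilon$ it is the unique smallest $l$th coordinate above $\alpha_j$ among the $n+1$ points. By \eqref{eq:cuts}, this occurs for some $(l,j)$ with probability at most $1/(4\sqrt n)$.
\item Since $\xi$ is independent of $(X,\cS)$, \eqref{eq:eps} shows that $|T(\eta,X)-t_p|<\varepsilon$ for some $0\le p\le n$ with probability at most $(n+1)/n^2\le2/n$.
\end{itemize}
The sum of these bounds is at most $2/\sqrt n$ for $n\ge3$.
\end{proof}

Let $\Omega=[-R,R]^k$ and $\tau=P(\Omega^c)$.

\medskip\noindent\textbf{Bounding $\cE_1$.}
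We have $\int f\,dQ=\Ebb\{f(Z_I)\mid\cS\}$, where $f(Z_0)$ is read as $0$. Suppose that $I\ne0$, that $\hG(\eta,X)=\pi(Y_I)$, and that $Z,Z_I\in\Omega$. Then $(X,\hG(\eta,X))=(X,Y_I)$ is within $2R\sqrt d/N$ of $Z_I$. In any other case, $f(X,\hG(\eta,X))$ and $f(Z_I)$ differ by at most $2B$. By \eqref{eq:mean}, $\Pbb(I\ne0,Z_I\notin\Omega)=\Ebb Q(\Omega^c)\le\tau$. Parts (a) and (c) of Lemma \ref{lem:exch}, with $k\ge2$, now give
\begin{equation}\label{eq:E1}
\Ebb\cE_1\le8R\sqrt d\,n^{-1/k}+2B(3n^{-1/k}+2\tau).
\end{equation}

\medskip\noindent\textbf{Bounding $\cE_2$.}
Let $\nu=Q-\bar Q$. Given $\cA$, the variable $\nu(S)$ is a sum of independent centered terms, for every Borel set $S$. By Lemma \ref{lem:exch}(b),
\begin{equation}\label{eq:var}
\Ebb\,\nu(S)^2\le\Ebb\sum_iw_i^2P_i(S)=\Ebb\sum_iw_i^2\one\{Z_i\in S\}\le\frac{2P(S)}n .
\end{equation}
Let $\cC_j$ be the dyadic partition of $\Omega$ into $2^{jk}$ cubes, and choose the integer $h$ with $2^h\le n^{1/k}<2^{h+1}$. For $f\in\cF^1_B$, let $f_j$ be constant on each cube of $\cC_j$ and equal to $f$ at its center. On $\Omega$,
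\[
|f_0|\le B,\qquad|f_j-f_{j-1}|\le R\sqrt k\,2^{-j},\qquad|f-f_h|\le R\sqrt k\,2^{-h}.
\]
Since $|\nu|\le Q+\bar Q$ has mass at most $2$, telescoping yields
\[
\cE_2\le B(Q+\bar Q)(\Omega^c)+B|\nu(\Omega)|+2R\sqrt k\,2^{-h}+R\sqrt k\sum_{j=1}^h2^{-j}\sum_{S\in\cC_j}|\nu(S)| .
\]
Taking expectations and using \eqref{eq:mean} and \eqref{eq:var}, we obtain
\begin{equation}\label{eq:E2}
\Ebb\cE_2\le2B\tau+B\sqrt{2/n}+4R\sqrt k\,n^{-1/k}+R\sqrt{2k/n}\,H,\qquad
H=\sum_{j=1}^h2^{-j}\sum_{S\in\cC_j}\sqrt{P(S)} .
\end{equation}

\medskip\noindent\textbf{Bounding $\cE_3$.}
By \eqref{eq:mean}, $P-\bar Q$ is a nonnegative measure of mass $1-\sum_iw_i=\Pbb(I=0\mid\cS)$. Hence Lemma \ref{lem:exch}(a) gives
\begin{equation}\label{eq:E3}
\Ebb\cE_3\le Bn^{-1/k}.
\end{equation}

\subsection{Proofs of the theorems}

Inserting \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3} into \eqref{eq:decomp} gives, for any $R>0$,
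\begin{equation}\label{eq:total}
\Ebb\,\dB(P_{X,\hG},P)\le(9B+12R\sqrt k)\,n^{-1/k}+6B\tau+R\sqrt{2k/n}\,H .
\end{equation}
For $k\ge3$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:H}
H\le\sum_{j=1}^h2^{j(k/2-1)}\le\frac{2^{h(k/2-1)}}{1-2^{-1/2}}\le4n^{1/2-1/k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The generator solves \eqref{eq:minimax} by Lemma \ref{lem:sol}. Assumption \ref{asp1} and Markov's inequality give $\Pbb(\|Z\|>u)\le Ke^{-u/k}$ for $u\ge1$. Since $R=\log n\ge1$, it follows that $\tau\le Kn^{-1/k}$. For $k\ge3$, the bound now follows from \eqref{eq:total} and \eqref{eq:H}.

For $k=2$, it remains to bound $H$ by a constant. The squares of $\cC_j$ have side $s=2R2^{-j}$. For an integer $u\ge0$, at most $\{2(u+1)/s+2\}^2$ of them have distance from the origin in $[u,u+1)$, and their total mass is at most $\Pbb(\|Z\|\ge u)$. Applying Cauchy--Schwarz for each $u$,
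\[
\sum_{S\in\cC_j}\sqrt{P(S)}\le2(1+1/s)\sum_{u\ge0}(u+1)\,\Pbb(\|Z\|\ge u)^{1/2}\le K'(1+1/s),
\]
where $K'$ depends only on $K$. As $h\le\frac12\log_2n\le R$, we get $H\le K'\{1+h/(2R)\}\le2K'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bdd}]
Apply Lemma \ref{lem:sol}, \eqref{eq:total} and \eqref{eq:H} with $R=M$ and $\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
In (a) $\|Z\|$ is bounded, and in (b) it has Gaussian tails. So Assumption \ref{asp1} holds with $\delta=1/2$.

(a) The function $f(x,y)=\beta\min(|y_1-x_1|,1)$ belongs to $\cF^1_B$ and vanishes $P$-almost everywhere. The output of $\hG_1$ does not depend on $x$, so it is independent of $U$. Since $\min(|u|,1)+\min(|u-1|,1)\ge1$ for every real $u$, we have $\int f\,dP_{X,\hG_1}\ge\beta/2$.

(b) The function $f(x,y)=\beta\min(|y-\|x\||,1)$ belongs to $\cF^1_B$ and vanishes $P$-almost everywhere. The first layer of $G$ has fewer than $d$ units, so $G(\eta,\cdot)$ is constant along some unit direction $v\in\Rbb^d$. Obtain $X'$ from $X$ by independently redrawing its component along $v$. Then $X'$ has the law of $X$ and $G(\eta,X')=G(\eta,X)$. By the triangle inequality,
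\[
2\int f\,dP_{X,G}\ge\beta\,\Ebb\min\big(\big|\|X\|-\|X'\|\big|,1\big).
\]
The last expectation is positive, and by rotation invariance it depends only on $d$.
\end{proof}

\begin{remark}\label{rem:ext}
(i) If $3\le L_2\le8$ and $c\ge20$, take $r=\lfloor(L-1)/2\rfloor\ge L/4$ in the proof of Lemma \ref{lem:net}. We still have $L'\ge1$ and $L\le13L'$, and now $rab\ge121cn/2304\ge n$. Nothing else changes.

(ii) Suppose that \eqref{eq:size} holds with $c\ge24$, that $\cD$ is replaced by any class of functions, and that $G^\circ$ is a measurably chosen solution of \eqref{eq:minimax}. Whenever $T(\eta_i,X_i)=t_p$, redefine $g$ to be $G^\circ(\eta_i,X_i)$ on $(t_p-\varepsilon,t_p]$. The new function has $2n$ steps, which \eqref{eq:capacity} allows. By the choice of $\varepsilon$, the resulting network agrees with $G^\circ$ at all training inputs, so it is also a solution. The modified values and the new ramps all lie in the sets $\{|t-t_p|<\varepsilon\}$, so Lemma \ref{lem:exch}(c) holds with the same proof. That is the only property of $\hG$ used in \eqref{eq:total}, so this solution satisfies the same bounds.
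\end{remark}

\end{appendices}
\end{document}
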